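# Block Thresholding When the Singularities Dominate: Block Size, Symmetry and the Dimension of the Singular Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet block thresholding with blocks of length $\log n$ attains the minimax rate over the function classes of Hall, Kerkyacharian and Picard, provided the singular set is so thin that the smooth part of the function decides the rate. We determine what happens when this proviso fails, as it does for smooth images with edges.

The setting is Gaussian regression on a $d$-dimensional grid, with squared error at the design points and a singular set of box-counting exponent $\kappa d$, $0<\kappa<1$. For $d\ge2$ we assume a lower bound on this exponent, which jumps across hypersurfaces satisfy. The minimax rate is a power $n^{-s}$. Among estimators whose risk at the zero function is polynomially smaller than $n^{-s}$, we prove three results.

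- The best rate for rules that multiply each block by a scalar is $((\log n)^{1-\kappa}/n)^s$.
- The best rate for rules that commute with signed permutations within each block is $(\log\log n/n)^s$.
- The minimax rate is attainable if and only if at least of order $(\log n)^{1/\kappa}$ coefficients may be pooled.

The lower bounds hold in every orthonormal basis and for every nonrandom choice of blocks. Wavelet rules attain them. The rule that attains the minimax rate costs $O(n)$ operations and is locally adaptive for every block size.

**Keywords:** Block thresholding; Box-counting dimension; Information pooling; Local adaptivity; Minimax rate; Tree pruning; Wavelets.

**AMS Subject Classification:** Primary 62G08; Secondary 62C20, 62G20.

## 1 Introduction

Suppose that a periodic function $f$ is observed on a regular grid,
$$y_i=f(x_i)+\epsilon z_i,\qquad x_i\in2^{-J}\{0,\dots,2^J-1\}^d, \tag{1}$$
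where $n=2^{Jd}$, $\epsilon>0$ is known, and the $z_i$ are independent standard normal variables. Global accuracy is measured by
$$R(\hat f,f)=\frac1n\sum_iE\big(\hat f(x_i)-f(x_i)\big)^2, \tag{2}$$
and local accuracy by the mean squared error at one design point.

Hall, Kerkyacharian and Picard (1998, 1999) showed that thresholding wavelet coefficients in blocks removes the logarithmic factor incurred by term-by-term thresholding. Cai (1999a) studied the choice of block length when $d=1$. He found that global adaptivity needs length at least of order $\log n$, and that local adaptivity allows no more. His estimator, BlockShrink, uses length $\log n$ and has both properties. Cai (2008) showed that some pooling of this order is necessary for adaptation over Besov classes. Blocks of about $\log n$ coefficients are also used for images (Chesneau, Fadili and Starck, 2010).

The global theorem for BlockShrink concerns classes $\mathcal H$ of functions with smoothness $\alpha$ outside at most of order $2^{j\gamma}$ dyadic intervals of level $j$, and a lower smoothness $\alpha_1$ on those intervals. It assumes that $\gamma<(1+2\alpha_1)/(1+2\alpha)$. Under this assumption the singularities contribute a polynomially negligible part of the maximum risk, so they have no influence on the choice of block size. For an image with edges and $\alpha\ge1$, the two-dimensional form of the assumption is false.

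We ask how large a block should be, and what should be done inside it, when the singularities decide the rate.

Put $\kappa=\gamma/d$ and $s=1-\gamma/(d+2\alpha_1)$. With blocks of $L=n^{o(1)}$ coefficients, the singularities contribute $(\pi(L)/n)^s$ to the best possible maximum risk. The factor $\pi(L)$ depends on the kind of rule.

| Rule within a block | $\pi(L)$ | An optimal $L$ | Order of $\min_L\pi(L)$ |
|---|---|---|---|
| multiplies the block by a scalar | $L^{-\kappa}\log n+L^{1-\kappa}$ | $\log n$ | $(\log n)^{1-\kappa}$ |
| commutes with signed permutations | $L^{-\kappa}\log n+\log(eL)$ | $(\log n)^{1/\kappa}$ | $\log\log n$ |
| unrestricted | $L^{-\kappa}\log n+1$ | $(\log n)^{1/\kappa}$ | $1$ |

The lower bounds in this table require two assumptions. The risk at $f=0$ must be polynomially smaller than $n^{-s}$, as it is for any estimator that also adapts to a class with a faster rate. We also need condition (4) below, which is automatic for $d=1$ in the range excluded by the earlier theory.

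The table has a simple explanation. A block that meets the singular set holds about $L^\kappa$ large coefficients. To be told apart from the many empty blocks, it needs total energy $\log n$ in units of the noise variance. This gives the first term of $\pi(L)$. The second term is the cost, per large coefficient, of dealing with the empty positions inside the block.

Thus $\log n$ remains the best block size for block thresholding, but no basis and no fixed choice of blocks and thresholds makes block thresholding adaptively minimax. For images with edges, the minimax rate needs blocks of $\log n\times\log n$ coefficients.

The main new ingredient is the lower bound. It combines a random Cantor set with the change of measure of Brown and Low (1996). Random signs make it independent of the basis, an idea that goes back to Donoho (1993).

The upper bounds use penalized model selection as in Birgé and Massart (2001). It is well known that trees can be pruned quickly and encoded without a logarithmic overhead; see Donoho (1997) and Cohen, Dahmen, Daubechies and DeVore (2001), and see Autin (2008) for tree thresholding. We do not claim these devices as new. What the upper bounds add is the dependence on $L$, which matches the lower bounds.

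Section 2 defines the function classes and the three kinds of rule. Section 3 gives the lower bounds. Section 4 defines the estimators, and Section 5 establishes their global, local and denoising properties. Section 6 has concluding remarks, and Section 7 contains the proofs.

## 2 Wavelets, Function Classes and Block Rules

Write $\langle u,v\rangle=n^{-1}\sum_iu(x_i)v(x_i)$ and $\sigma^2=\epsilon^2/n$. In an orthonormal basis $(e_k)$ of $\mathbb R^n$, model (1) becomes
$$\tilde y_k=\theta_k+\sigma z_k,\qquad\theta_k=\langle f,e_k\rangle,$$
with new independent standard normal $z_k$. The risk (2) equals $\sum_kE(\hat\theta_k-\theta_k)^2$. For a set $S$ of indices, $\theta_S$ is the corresponding subvector.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, on the block sizes, or on the basis in a lower bound. A *polynomial* always has degree less than a fixed integer $D\ge1$ in each variable.

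### 2.1 Wavelets

Take a bounded, compactly supported orthonormal wavelet with $D$ vanishing moments and filters indexed by $0,\dots,N$ (Daubechies, 1992). Fix $\nu\ge N$. For a dyadic cube $Q=2^{-j}(m+[0,1)^d)$ of level $j$, put
$$Q^*=2^{-j}(m+[0,\nu]^d).$$
If $Q_1\subset Q_2$, then $Q_1^*\subset Q_2^*$.

The periodized tensor-product discrete wavelet transform gives an orthonormal basis of $\mathbb R^n$. It consists of the constant vector and, for each dyadic cube of level $0\le j<J$, one wavelet in each of $2^d-1$ orientations. Let $Q_k$ be the cube of the wavelet $e_k$, and let $j$ be its level. We use three standard facts. Before periodization, $e_k$ is supported in $Q_k^*$, is orthogonal to sampled polynomials, and is bounded by $C2^{jd/2}$. Consequently
$$|\theta_k|\le C2^{-jd/2}\operatorname{osc}(Q_k),\qquad\text{where }\operatorname{osc}(Q)=\inf_P\sup_{Q^*}|f-P| \tag{3}$$
and the infimum is over polynomials.

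### 2.2 The function classes $\mathcal H$

**Definition 1.** Let $0\le\alpha_1<\alpha\le D$, $0<\gamma<d$ and $M>0$. The class $\mathcal H$ consists of the 1-periodic functions such that, for every $j\ge0$,

- every dyadic cube $Q\subset[0,1)^d$ of level $j$ has $\operatorname{osc}(Q)\le M2^{-j\alpha_1}$;
- all but at most $M2^{j\gamma}$ of these cubes have $\operatorname{osc}(Q)\le M2^{-j\alpha}$.

For $d=1$ this is the periodic class of Cai (1999a, Definition 1), without his upper restriction on $\gamma$. His version has three constants in place of $M$, starts at a fixed level, and requires $P$ to agree with $f$ at an endpoint. None of these differences affects the rates.

Put
$$r=\frac{2\alpha}{d+2\alpha},\qquad s=1-\frac{\gamma}{d+2\alpha_1},\qquad\kappa=\frac\gamma d,\qquad\gamma_*=\frac{d(d+2\alpha_1)}{d+2\alpha}.$$
The earlier theory covers $\gamma<\gamma_*$, which is equivalent to $s>r$. We say that *the singularities dominate* when $\gamma\ge\gamma_*$.

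Lower bounds involving $s$ will assume that
$$\gamma\ge d-1+(\alpha_1-D+1)_+. \tag{4}$$
When $\alpha_1\le D-1$, this says that the singular set may be as large as a hypersurface. When $d=1$ and the singularities dominate, (4) always holds, because
$$\gamma_*\ge1-\frac{2(D-\alpha_1)}{1+2D}\ge\alpha_1-D+1 .$$

### 2.3 Three kinds of rule

In the next definition the orthonormal basis and all index sets may depend on $n$, but not on the data.

**Definition 2.** An estimator is a *pooling rule* (type 3) if each $\hat\theta_k$ is a function of $\tilde y_{N_k}$ for a nonempty set $N_k$ of indices. We write $L_k=|N_k|$.

It is *blockwise* if the indices are partitioned into blocks $b$ and $\hat\theta_b=\delta_b(\tilde y_b)$. In that case $N_k$ is the block containing $k$. A blockwise rule is

- *scalar* (type 1) if $\delta_b(y)=c_b(y)y$ for some real-valued functions $c_b$;
- *symmetric* (type 2) if $\delta_b(Uy)=U\delta_b(y)$ almost everywhere for every signed permutation matrix $U$.

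BlockShrink and the blockwise James–Stein estimator of Cai (1999b) are scalar. Symmetric rules include term-by-term thresholding at a level chosen within each block by Stein's unbiased risk estimate, by the false discovery rate, or by empirical Bayes with a symmetric prior (Donoho and Johnstone, 1995; Abramovich et al., 2006; Johnstone and Silverman, 2005). For a general pooling rule, the sets $N_k$ may overlap and may cut across resolution levels.

## 3 The Effect of Block Size and Symmetry

We first record the benchmark.

**Theorem 1.** *If (4) holds or $\gamma<\gamma_*$, then*
$$\inf_{\hat f}\sup_{f\in\mathcal H}R(\hat f,f)\asymp n^{-r}+n^{-s}.$$
*For $d=1$ this covers every class in Definition 1.*

There is no logarithmic factor, even at $\gamma=\gamma_*$. To describe what block rules lose, define
$$\pi_0(L)=1+\frac{\log n}{L},\qquad\pi_i(L)=\frac{\log n}{L^\kappa}+h_i(L)\quad(i=1,2,3),$$
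where
$$h_1(L)=L^{1-\kappa},\qquad h_2(L)=\log(eL),\qquad h_3(L)=1.$$

**Theorem 2.** *Let $\hat f$ be a rule of type $i\in\{1,2,3\}$ in any orthonormal basis, and suppose that $R(\hat f,0)=O(n^{-t})$.*

(i) *Assume (4) and $t>s$. Let $1\le w=n^{o(1)}$. If $\pi_i(L_k)\ge w$ for all but at most $n^{(1-s)/2}$ indices $k$, then for all large $n$*
$$\sup_{f\in\mathcal H}R(\hat f,f)\ge c\,(w/n)^s.$$

(ii) *Assume $t>r$. If $L_k\le L$ for all $k$, then for all large $n$*
$$\sup_{f\in\mathcal H}R(\hat f,f)\ge c\,(\pi_0(L)/n)^r.$$

Part (ii) extends the global lower bound of Cai (1999a, Theorem 1) to arbitrary bases and rules. Part (i) is the effect of the singularities. It allows blocks of unequal sizes, and the exceptional indices accommodate the short blocks at coarse resolution levels.

## 4 The Estimators and Their Thresholds

Use the wavelet basis, and let $L=2^{ld}\le n$ with $l$ a nonnegative integer. At level $j$, a block consists of the coefficients of one orientation whose cubes lie in a common dyadic cube of level $(j-l)_+$. We call that cube the *root* of the block. The block has $\min(L,2^{jd})$ elements.

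For $S\subset b$ and a dyadic cube $Q$ inside the root, let $\tau_Q(S)$ be the number of dyadic subcubes of $Q$, including $Q$ itself, that contain $Q_k$ for some $k\in S$. Write $\tau(S)$ when $Q$ is the root. Thus $\tau(S)$ is the size of the tree that joins $S$ to the root. It is small when $S$ is clustered.

Set $\operatorname{pen}_i(\emptyset)=0$. For nonempty $S\subset b$, put
$$\begin{aligned}
\operatorname{pen}_1(S)&=\log n+|b|&&\text{(only $S=b$ is allowed)},\\
\operatorname{pen}_2(S)&=\log n+|S|\log(e|b|/|S|),\\
\operatorname{pen}_3(S)&=\log n+\tau(S).
\end{aligned}$$
Let $\lambda=10(2^d+4d+2)$. In each block choose an allowed set $\hat S$ that maximizes
$$\|\tilde y_S\|^2-\lambda\sigma^2\operatorname{pen}_i(S). \tag{5}$$
Keep the coefficients in $\hat S$ and set the others to zero. Keep the coefficient of the constant vector, and invert the transform. Call the result $\hat f^{(i)}_L$. Ties have probability zero, and $\hat f^{(i)}_L$ is a rule of type $i$.

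The first estimator is ordinary block thresholding. The third can be computed in $O(n)$ operations as follows.

1. At each cube $Q_k$ of the block, set $V(Q_k)=\tilde y_k^2-\lambda\sigma^2$.
2. Moving up to the root, set $V(Q)=-\lambda\sigma^2+\sum V(Q')_+$, where the sum is over the children $Q'$ of $Q$.
3. If $V(\text{root})\le\lambda\sigma^2\log n$, discard the block. Otherwise keep the coefficients reached from the root through cubes with $V>0$.

This is the usual pruning recursion, except that all the data in the tree come from one resolution level.

## 5 Optimality

### 5.1 Global adaptivity

**Theorem 3.** *Let $i\in\{1,2,3\}$. If $i=1$, assume that $L=n^{o(1)}$. Then $R(\hat f^{(i)}_L,0)=O(1/n)$, and for every class in Definition 1,*
$$\sup_{f\in\mathcal H}R(\hat f_L^{(i)},f)\lesssim\Big(\frac{\pi_0(L)}n\Big)^r+\Big(\frac{\pi_i(L)}n\Big)^s. \tag{6}$$

The blocks with fewer than $L$ elements hold at most $L$ coefficients in all. So when (4) holds and $L=n^{o(1)}$, Theorem 2 shows that (6) is the exact order of the maximum risk. Optimizing over the block size gives our main conclusion.

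**Corollary 1.** *Assume (4) and $\gamma\ge\gamma_*$. Consider rules in all orthonormal bases that satisfy $R(\hat f,0)=O(n^{-t})$ for some $t>s$.*

(i) *The best rate over $\mathcal H$ for scalar rules is $((\log n)^{1-\kappa}/n)^s$. It is attained by $\hat f_L^{(1)}$ with $L\asymp\log n$.*

(ii) *The best rate for symmetric rules is $(\log\log n/n)^s$. It is attained by $\hat f_L^{(2)}$ with $L\asymp(\log n)^{1/\kappa}$.*

(iii) *A pooling rule with all $L_k\le L$ can attain the minimax rate $n^{-s}$ if and only if $L\gtrsim(\log n)^{1/\kappa}$.*

(iv) *A symmetric wavelet rule whose blocks are whole resolution levels, or whole orientations within levels, has maximum risk at least $c(\log n/n)^s$. This part needs no assumption at $f=0$.*

For $d=1$, BlockShrink itself attains the rate in (i); see Remark 1 in Section 7.2. Part (iv) shows that level-by-level threshold selection is worse than BlockShrink on these classes. By (ii), symmetric selection within blocks of moderate size is better than both.

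**Example.** Take $d=2$, $\alpha_1=0$, $\gamma=1$ and $\alpha>1$. For large enough $M$, the class $\mathcal H$ contains any given image made of finitely many $C^\alpha$ pieces separated by Lipschitz curves. Here $s=\kappa=1/2$, and $n^{-1/2}$ is the familiar rate for Lipschitz edges (Korostelev and Tsybakov, 1993). The factor lost relative to $n^{-1/2}$ is

- at least $(\log n)^{1/2}$ for level-by-level symmetric rules;
- $(\log n)^{1/4}$ for the best scalar rule;
- $(\log\log n)^{1/2}$ for the best symmetric rule;
- bounded for $\hat f_L^{(3)}$ with square blocks of side of order $\log n$.

The estimator $\hat f^{(3)}_n$ attains the rate of Theorem 1 without knowledge of $\alpha_1,\alpha,\gamma$ or $M$. In one dimension we can also identify the smallest block size that serves all the classes at once.

**Corollary 2.** *Let $d=1$ and fix $D$. If $L\gtrsim(\log n)^{1+2D}$, then $\hat f_L^{(3)}$ attains the minimax rate over every class in Definition 1. Conversely, suppose a pooling rule has all $L_k\le L$, has risk at most $n^{-1+o(1)}$ at zero, and attains all these rates. Then $L\gtrsim(\log n)^{1+2D}$.*

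### 5.2 Local adaptivity

The block sizes in Corollaries 1(iii) and 2 are in the range where block thresholding loses local adaptivity (Cai, 1999a, Theorem 2). The third estimator does not lose it.

Let $\Lambda^\alpha(M,x_0,\delta)$ be the set of periodic $f$ for which some polynomial $P$ satisfies
$$|f(x)-P(x)|\le M|x-x_0|^\alpha\qquad\text{whenever }|x-x_0|\le\delta.$$

**Theorem 4.** *For $0<\alpha\le D$ and $M,\delta>0$, uniformly in the block size $L$ and the design point $x_0$,*
$$\sup_{f\in\Lambda^\alpha(M,x_0,\delta)}E\big(\hat f_L^{(3)}(x_0)-f(x_0)\big)^2\lesssim\Big(\frac{\log n}n\Big)^{2\alpha/(d+2\alpha)}.$$

This is the adaptive rate for estimation at a point (Lepski, 1990; Brown and Low, 1996).

### 5.3 Denoising property

**Theorem 5.** *If $f=0$, then each estimator $\hat f_L^{(i)}$ discards all wavelet coefficients with probability at least $1-1/n$.*

## 6 Concluding Remarks

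The block size $\log n$ is the case $\gamma=d$ of the size $(\log n)^{d/\gamma}$. A block must contain about $\log n$ coefficients that carry signal, and the dimension of the singular set determines how large it must be for this to happen. The conflict between long blocks and local adaptivity disappears once a rule may keep part of a block.

The results concern rates. We have not optimized $\lambda$ or studied finite-sample performance. The lower bounds do not cover redundant dictionaries, or blocks chosen from the data as in Cai and Zhou (2009). For $d\ge2$, when the singularities dominate and (4) fails, we have the upper bound (6) but do not claim that it is sharp.

## 7 Proofs

### 7.1 Preparatory results

We prove the upper bounds first. All the lower bounds rest on the following proposition, whose proof is in Section 7.7.

**Proposition 1.** *Assume (4).*

(i) *For each $\eta>0$ there is $c>0$ with the following property. Let $1\le w=n^{o(1)}$ and let $n$ be large. Take any orthonormal basis, any nonempty sets $N_k$, and any set $X$ of at most $n^{(1-s)/2}$ indices. Then there are $f\in\mathcal H$ and a set $G$ of indices, disjoint from $X$, such that*
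$$\|\theta_G\|^2\ge c(w/n)^s, \tag{7}$$
$$\theta_k^2\le\eta w\sigma^2\quad\text{and}\quad\|\theta_{N_k}\|^2\le\eta w\sigma^2|N_k|^\kappa\qquad\text{for all }k\in G. \tag{8}$$

(ii) *The minimax risk over $\mathcal H$ is at least $cn^{-s}$.*

*Both statements also hold, without (4), when $(\kappa,s)$ is replaced by $(1,r)$.*

**Lemma 1.** *If $Y\sim N(\theta,\sigma^2I)$ under $E_\theta$, then for every statistic $T$,*
$$(E_{\theta'}T)^2\le\exp(\|\theta-\theta'\|^2/\sigma^2)\,E_\theta T^2.$$

This is the Cauchy–Schwarz inequality, since the exponential is the second moment of the likelihood ratio.

**Lemma 2.** *Let $a=2^d+1$. In any block, and for any dyadic cube $Q$ inside its root,*
$$\sum_{S\ne\emptyset}e^{-a\operatorname{pen}_i(S)}\le\frac1n,\qquad\sum_{S\neq\emptyset,\ S\text{ in }Q}e^{-a\tau_Q(S)}\le1.$$
*The first sum is over allowed sets. The second is over sets whose cubes all lie in $Q$.*

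*Proof.* A rooted subtree with $m$ nodes is determined by listing the set of children of each node in breadth-first order. So at most $2^{2^dm}$ sets in $Q$ have $\tau_Q(S)=m$. The second sum is therefore at most $\sum_{m\ge1}e^{-m}\le1$. This also proves the first bound for $i=3$. For $i=2$, use $\binom{|b|}m\le(e|b|/m)^m$ and $a\ge2$. For $i=1$ there is only one term. ∎

We shall often use
$$Ee^{\|z_S\|^2/4}=2^{|S|/2}\le e^{|S|/2},\qquad|S|\le\operatorname{pen}_i(S). \tag{9}$$

**Lemma 3.** *For each of the three estimators, each block $b$, and each allowed $S\subset b$,*
$$E\|\hat\theta_b-\theta_b\|^2\le5\|\theta_{b\setminus S}\|^2+(2\lambda+2)\sigma^2\operatorname{pen}_i(S)+20\sigma^2/n.$$

*Proof.* Rescale so that $\sigma=1$, and drop the subscript $i$. By (5),
$$\|\tilde y_{S\setminus\hat S}\|^2+\lambda\operatorname{pen}(\hat S)\le\|\tilde y_{\hat S\setminus S}\|^2+\lambda\operatorname{pen}(S).$$
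For every $T$ we have $\frac12\|\theta_T\|^2-\|z_T\|^2\le\|\tilde y_T\|^2\le2\|\theta_T\|^2+2\|z_T\|^2$. Hence
$$\|\theta_{S\setminus\hat S}\|^2\le4\|\theta_{b\setminus S}\|^2+2\|z_S\|^2+4\|z_{\hat S}\|^2+2\lambda\operatorname{pen}(S)-2\lambda\operatorname{pen}(\hat S).$$
The loss equals $\|z_{\hat S}\|^2+\|\theta_{b\setminus\hat S}\|^2$. It is therefore at most
$$5\|\theta_{b\setminus S}\|^2+2\|z_S\|^2+2\lambda\operatorname{pen}(S)+\sum_{T\ne\emptyset}\big(5\|z_T\|^2-2\lambda\operatorname{pen}(T)\big)_+.$$
Use $x_+\le20e^{x/20}$, (9) and Lemma 2. The last sum has expectation at most
$$20\sum_{T\neq\emptyset}e^{-(\lambda/10-1/2)\operatorname{pen}(T)}\le20/n.\qquad∎$$

### 7.2 Proof of Theorem 3

There are at most $n$ blocks. The last terms in Lemma 3, together with the constant vector, therefore contribute $O(1/n)$. Taking $S=\emptyset$ in every block proves the claim at $f=0$.

Now let $f\in\mathcal H$. Choose integers $j_0,j_1$ with
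$$2^{j_0(d+2\alpha)}\asymp n/\pi_0(L),\qquad2^{j_1(d+2\alpha_1)}\asymp n/\pi_i(L).$$
Call a cube of level $j\ge j_0$ *rough* if $\operatorname{osc}(Q)>M2^{-j_0\alpha}$. There are at most $M2^{j\gamma}$ rough cubes of level $j$. Since $\operatorname{osc}$ increases with the cube, the ancestors of a rough cube are rough as far up as level $j_0$. Consequently, for every $m\le j$,
$$\text{the rough cubes of level $j$ have at most }M2^{\gamma\max(m,j_0)}\text{ ancestors of level }m. \tag{10}$$

In Lemma 3, select all coefficients of levels below $j_0$, and the coefficients of rough cubes at levels $j_0\le j\le j_1$. If $i=1$, enlarge each nonempty selection to its whole block.

*Omitted coefficients.* Every cube of level at least $j_0$ that is not rough lies in a maximal such cube $Q$. These maximal cubes are disjoint. The wavelets with $Q_k\subset Q$ are supported in $Q^*$ and annihilate polynomials. For large $n$, the side of $Q^*$ is less than 1. Bessel's inequality, applied to $(f-P)1_{Q^*}$, gives
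$$\sum_{Q_k\subset Q}\theta_k^2\le C|Q|\operatorname{osc}(Q)^2\le C|Q|2^{-2j_0\alpha}.$$
By (3), the rough cubes of level $j$ carry energy at most $C2^{-j(d+2\alpha_1-\gamma)}$. The total omitted energy is thus at most
$$C2^{-2j_0\alpha}+C2^{-j_1(d+2\alpha_1-\gamma)}. \tag{11}$$

*Penalties.* For all three rules, $\operatorname{pen}_i(b)\le\log n+2|b|$. The levels below $j_0$ have total penalty at most $C2^{j_0d}\pi_0(L)+C\log^2n$.

At a level $j_0\le j\le j_1$, (10) shows that the number of blocks with a nonempty selection is at most
$$C\big(2^{j\gamma}L^{-\kappa}+2^{j_0\gamma}\big).$$
Each such block costs $\log n$. The rest of the penalty at this level is bounded by
$$\begin{cases}
CL\big(2^{j\gamma}L^{-\kappa}+2^{j_0\gamma}\big),&i=1,\\[2pt]
C2^{j\gamma}\log(eL),&i=2,\\[2pt]
C\sum_{m\le j}2^{\gamma\max(m,j_0)}\le C\big(2^{j\gamma}+2^{j_0\gamma}\log n\big),&i=3.
\end{cases}$$
After summing over $j$, the total penalty is at most
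$$C\big(2^{j_0d}\pi_0(L)+2^{j_1\gamma}\pi_i(L)+2^{j_0\gamma}n^{o(1)}\big). \tag{12}$$
The last term is negligible, because $\gamma<d$ and $2^{j_0}=n^{1/(d+2\alpha)+o(1)}$. Multiplying (12) by $\sigma^2$ and adding (11) proves (6). ∎

**Remark 1.** Let $d=1$ and $L=\lceil\log n\rceil$, and let $\lambda_*\approx4.505$ solve $\lambda_*-\log\lambda_*=3$. Proposition 1 of Cai (1999a) bounds the risk of BlockShrink on a full block by
$$(2\lambda_*+2)\min(\|\theta_b\|^2,L\sigma^2)+2\lambda_*Le^{-L}\sigma^2.$$
This can replace Lemma 3. A dyadic block of length comparable to $L$ meets a bounded number of BlockShrink blocks, and the incomplete blocks contribute $O(\sigma^2\log^2n)$. So (6) with $i=1$ also holds for BlockShrink.

### 7.3 Proof of Theorem 4

At each level, a bounded number of wavelets are nonzero at $x_0$. For these,
$$\hat\theta_k-\theta_k=\sigma z_k1\{k\text{ kept}\}-\theta_k1\{k\text{ discarded}\}.$$
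We bound the two contributions in $L^2(P)$ by Minkowski's inequality. The constant vector contributes $\sigma$.

*Discarded coefficients.* Adding one index to $\hat S$ raises the penalty by at most $\log n+J+1$. So a discarded coefficient satisfies $|\theta_k|\le C\sigma\sqrt{\log n}+\sigma|z_k|$. Beyond a fixed level, (3) also gives $|\theta_k|\le C2^{-j(\alpha+d/2)}$. The contribution is at most
$$C\sum_j\min\big(2^{jd/2}\sigma\sqrt{\log n},\,2^{-j\alpha}\big)\lesssim(\log n/n)^{r/2}.$$

*Kept coefficients.* Choose $j_*$ with $2^{j_*(d+2\alpha)}\asymp n$, with a large implicit constant to be fixed below. The levels $j\le j_*$ contribute $O(n^{-r/2})$.

Let $k$ have level $j=j_*+u$ with $u\ge1$, and suppose $e_k(x_0)\neq0$. Let $Q$ be the ancestor of $Q_k$ at level $\max(j_*,j-l)$. Then $Q^*$ lies within $C2^{-j_*}$ of $x_0$, modulo 1. By (3), every index $m$ of the block with $Q_m\subset Q$ satisfies
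$$|\theta_m|\le C2^{-jd/2}2^{-j_*\alpha}\le\sigma,$$
where the last inequality fixes the constant in $j_*$.

Suppose $k$ is kept, and let $T$ be the part of $\hat S$ in $Q$. Removing $T$ lowers the penalty by at least
$$\Delta(T)=\tau_Q(T)+1\{Q\text{ is the root}\}\log n.$$
If $Q$ is the root, then $\log n\ge u/2$. Otherwise $Q$ has level $j_*$ and $\tau_Q(T)\ge u+1$. In both cases $\Delta(T)\ge\max(\tau_Q(T),u/2)$.

Optimality of $\hat S$ gives $\|\tilde y_T\|^2\ge\lambda\sigma^2\Delta(T)$. Since $|T|\le\Delta(T)$, it follows that $\|z_T\|^2\ge(\lambda/2-1)\Delta(T)$. By (9), Lemma 2 and $\lambda/8-3/4\ge a+4d$,
$$P(k\text{ kept})\le\sum_Te^{-(a+4d)\Delta(T)}\le e^{-2du}.$$
Therefore $(Ez_k^21\{k\text{ kept}\})^{1/2}\le Ce^{-du/2}$. The levels above $j_*$ contribute at most
$$C\sigma2^{j_*d/2}\sum_{u\ge1}(2/e)^{du/2}\lesssim n^{-r/2}.\qquad∎$$

### 7.4 Proof of Theorem 5

If $f=0$, a block has $\hat S\ne\emptyset$ only if $\|z_S\|^2\ge\lambda\operatorname{pen}_i(S)$ for some nonempty allowed $S$. By (9) and Lemma 2, this has probability at most
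$$\sum_{S\neq\emptyset}e^{-2a\operatorname{pen}_i(S)}\le n^{-2}.$$
There are at most $n$ blocks. ∎

### 7.5 Proofs of Theorems 1 and 2

The upper bound in Theorem 1 is Theorem 3 with $i=3$ and $L=n$. The lower bound follows from the two versions of Proposition 1(ii).

We turn to Theorem 2(i). Put $\rho=(1-\kappa)/4$, and choose $\eta>0$ with $2\eta<t-s$ and $8\eta\le\rho$. Apply Proposition 1(i), taking for $X$ the set of exceptional indices. Split $G$ into
$$G_1=\{k\in G:wL_k^\kappa\le2\log n\},\qquad G_2=G\setminus G_1.$$
Write $R_k=E_f(\hat\theta_k-\theta_k)^2$. We may assume that all $R_k$ are finite.

**The indices in $G_1$.** By (8), $\|\theta_{N_k}\|^2\le2\eta\sigma^2\log n$. Lemma 1, applied to $\tilde y_{N_k}$, gives $(E_f\hat\theta_k)^2\le n^{2\eta}E_0\hat\theta_k^2$. Also
$$R_k\ge(\theta_k-E_f\hat\theta_k)^2\ge\tfrac12\theta_k^2-(E_f\hat\theta_k)^2. \tag{13}$$
Summing over $G_1$ yields
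$$R(\hat f,f)\ge\tfrac12\|\theta_{G_1}\|^2-n^{2\eta}R(\hat f,0)=\tfrac12\|\theta_{G_1}\|^2-o(n^{-s}). \tag{14}$$

For $k\in G_2$, the inequality $\pi_i(L_k)\ge w$ implies
$$w\le2h_i(L_k),\qquad L_k^\kappa h_i(L_k)>\log n. \tag{15}$$

**Type 3.** If $w>2$, then $G_2$ is empty, and (7) and (14) give the result. If $w\le2$, use Proposition 1(ii).

For the other two types it suffices to prove that every block $b$ meeting $G_2$ satisfies
$$\sum_{k\in b}R_k\ge c\|\theta_{b\cap G_2}\|^2. \tag{16}$$
Indeed, (16) gives $R(\hat f,f)\ge c\|\theta_{G_2}\|^2$, which together with (7) and (14) completes the proof. Write $L=|b|$. By (15), $L\to\infty$ uniformly over these blocks.

**Type 1.** By (8) and (15), $\|\theta_b\|^2\le2\eta L\sigma^2\le L\sigma^2$. We may assume $\theta_b\ne0$. Let $z_\perp$ be the component of $z_b$ orthogonal to $\theta_b$. The estimate lies on the line spanned by $\tilde y_b$, so
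$$\|\hat\theta_b-\theta_b\|^2\ge\|\theta_b\|^2\,\frac{\sigma^2\|z_\perp\|^2}{\|\tilde y_b\|^2}.$$
For large $L$, the event that $\|z_\perp\|^2\ge L/2$ and $\|z_b\|^2\le4L$ has probability at least $1/2$. On this event the ratio is at least $1/18$. This proves (16).

**Type 2.** By (8) and (15), for large $n$,
$$\|\theta_b\|^2\le2\eta\sigma^2L^\kappa\log(eL)\le\sigma^2L^{1-2\rho},$$
and $\theta_k^2\le2\eta\sigma^2\log(eL)$ for $k\in b\cap G_2$.

If the risk of the block is at least $\|\theta_b\|^2$, then (16) holds. Otherwise $E\|\hat\theta_b\|^2\le4\|\theta_b\|^2$, so some $m\in b$ has
$$\theta_m^2+E\hat\theta_m^2\le5\sigma^2L^{-2\rho}.$$
Fix $k\in b\cap G_2$ and put $\mu=E_\theta\hat\theta_k$.

Suppose first that $|\theta_k|\ge\sigma$. Let $\theta'$ be $\theta_b$ with entries $k$ and $m$ exchanged. Symmetry gives $\mu=E_{\theta'}\hat\theta_m$. Since $\|\theta_b-\theta'\|^2\le4\theta_k^2+4\theta_m^2$, Lemma 1 gives
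$$\mu^2\le5e^{20}(eL)^{8\eta}L^{-2\rho}\sigma^2\le\sigma^2/4$$
for large $n$. By (13), $R_k\ge\theta_k^2/4$.

Suppose next that $|\theta_k|<\sigma$. Let $\theta'$ be $\theta_b$ with the sign of entry $k$ reversed. Then $E_{\theta'}\hat\theta_k=-\mu$. Lemma 1 with $T=\hat\theta_k-\theta_k$ gives $(\mu+\theta_k)^2\le e^4R_k$. Also $(\mu-\theta_k)^2\le R_k$. Adding these gives $2\theta_k^2\le(1+e^4)R_k$.

This proves (16), and with it part (i).

For part (ii), every rule under consideration is a pooling rule. Repeat the argument for type 3 with the version $(\kappa,s)=(1,r)$ of Proposition 1, taking $w=\pi_0(L)$, $X=\emptyset$ and $2\eta<t-r$. ∎

### 7.6 Proofs of the corollaries

In Corollary 1 we have $s\le r$, and $\pi_0(L)$ is bounded for the stated block sizes. The upper bounds therefore follow from (6).

For the lower bounds we apply Theorem 2(i). Comparing $L$ with $\log n$ shows that $\pi_1(L)\ge(\log n)^{1-\kappa}$ for all $L$. Comparing $L$ with $\sqrt{\log n}$ shows that $\pi_2(L)\gtrsim\log\log n$ for all $L$. These give (i) and (ii). For (iii), take $w=\pi_3(L)$ and note that $\pi_3$ is decreasing.

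In (iv), all but $n^{(1-s)/2}$ coefficients lie in blocks of size at least $cn^{(1-s)/2}$, so we may take $w=c\log n$. The set $G_1$ is then empty, and the assumption at zero is not used.

For Corollary 2, suppose $L\gtrsim(\log n)^{1+2D}$. If $\gamma\ge\gamma_*$, then $\gamma\ge1/(1+2D)$, so $\pi_3(L)$ is bounded. If $\gamma<\gamma_*$, the second term of (6) is negligible. For the converse, apply Corollary 1(iii) with $\alpha_1=0$, $\alpha=D$ and $\gamma=1/(1+2D)$. ∎

### 7.7 Proof of Proposition 1

**Step 1: a bump with few singularities.** Smooth bumps would in general create too many exceptional cubes at finer levels. We construct instead a bounded, Riemann integrable function $g$, compactly supported in $(0,1)^d$ and with $\int g^2>0$, that has two properties.

(a) On any cube of side $v\le\nu$, $g$ is within $Cv^{\alpha_1}$ of a polynomial.

(b) The function $g$ is locally a polynomial outside a compact set that can be covered by $Cv^{-\gamma}$ cubes of side $v$, for every $0<v\le1$.

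Put $\beta=(\alpha_1-D+1)_+<1$. If $\beta=0$, let $U=1_{[0,\infty)}$. Otherwise let $U$ be the distribution function of the natural measure on the symmetric Cantor set in $[0,1]$ with contraction ratio $2^{-1/\beta}$. In both cases $U$ oscillates by at most $Cv^\beta$ on intervals of length $v$. It is locally constant outside a set covered by $Cv^{-\beta}$ such intervals.

Let $V$ be the $(D-1)$-fold primitive of $U$ that vanishes on $(-\infty,0)$. It is a polynomial on $[1,\infty)$. Its $D$th backward difference with unit step thus has compact support, and it equals $V$ on $(0,1)$. Rescale this difference so that its support lies in $(0,1)$, and call it $g_1$.

By Taylor's formula, $g_1$ is within $Cv^{D-1+\beta}\le C'v^{\alpha_1}$ of a polynomial on intervals of length $v\le\nu$. So $g(x)=\prod_pg_1(x_p)$ satisfies (a). Its singular set has covering exponent $d-1+\beta$, which is at most $\gamma$ by (4). This gives (b).

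**Step 2: a random Cantor set.** Fix $q$ so large that the Riemann sums of $g^2$ on dyadic grids of mesh at most $2^{-q}$ are within a factor 2 of $\int g^2$. Set
$$j=\Big\lfloor\frac{\log_2(n/w)}{d+2\alpha_1}\Big\rfloor-q\le J-q.$$

Start from one cube of a fixed level $m$, to be chosen in Step 3. Call the step from level $i$ to level $i+1$ *branching* if $\lfloor\kappa(i+1-m)\rfloor>\lfloor\kappa(i-m)\rfloor$. At a branching step, retain all children of each retained cube. At any other step, retain one child of each, chosen uniformly and independently. Exactly $2^{d\lfloor\kappa(i-m)\rfloor}$ cubes are retained at level $i$. Let $\mathcal S$ be the set retained at level $j$. Its size is nonrandom, and
$$|\mathcal S|\asymp2^{j\gamma}\asymp(n/w)^{1-s}.$$

We claim that if $0\le v_{Q'}\le1$ and $\sum_{Q'}v_{Q'}\le L$ with $L\ge1$, then
$$\sum_{Q'}P(Q'\in\mathcal S\mid Q\in\mathcal S)\,v_{Q'}\le CL^\kappa. \tag{17}$$
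Here $Q$ and $Q'$ range over the level-$j$ subcubes of the starting cube.

Suppose the smallest common ancestor of $Q$ and $Q'$ has level $j-u$. At most $\kappa u+1$ of the last $u$ steps are branching, so the conditional probability is at most $2^d2^{-du(1-\kappa)}$. For each $u$ there are at most $2^{du}$ such cubes $Q'$. Let $u_0$ be the least integer with $2^{du_0}\ge L$. The left side of (17) is at most
$$2^d\sum_{u\le u_0}2^{du\kappa}+2^dL\,2^{-du_0(1-\kappa)}\le CL^\kappa.$$

**Step 3: the random function lies in $\mathcal H$.** Let $g_Q$ be $g$ moved affinely onto $Q$ and extended periodically. With independent random signs $\xi_Q$ and a small constant $a_0>0$, put
$$f=a_02^{-j\alpha_1}\sum_{Q\in\mathcal S}\xi_Qg_Q.$$
Every cube $K$ of level $i$ has $\operatorname{osc}(K)\le Ca_02^{-i\alpha_1}$. For $i\le j$, this follows by taking the zero polynomial. For $i>j$, it follows from (a), because $K^*$ meets a bounded number of bumps.

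If $m\le i\le j$, then $\operatorname{osc}(K)=0$ unless $K^*$ meets a retained cube of level $i$. If $i>j$, then $\operatorname{osc}(K)=0$ unless $K^*$ meets the singular set of a bump. By (b), this happens for at most $C|\mathcal S|2^{(i-j)\gamma}$ cubes. In both cases at most $C2^{\gamma(i-m)}$ cubes have nonzero oscillation, with $C$ independent of $m$.

Choose $m$ so that $C2^{-\gamma m}\le M$. Then take $a_0$ so small that $Ca_0\le M2^{-m\alpha}$, which leaves no exceptional cubes at levels below $m$. Every realization of $f$ now lies in $\mathcal H$.

The sampled bumps have disjoint supports and equal norms. On the grid we may therefore write
$$f=A\sigma\sum_{Q\in\mathcal S}\xi_Qu_Q,$$
where the $u_Q$ are orthonormal and $A^2\asymp a_0^2w$. The total energy is nonrandom:
$$\|\theta\|^2=A^2\sigma^2|\mathcal S|\asymp a_0^2(w/n)^s. \tag{18}$$

**Step 4: the energy seen by a set of coefficients.** If $Y_1,Y_2$ are linear combinations of independent random signs, then $EY_1^4\le3(EY_1^2)^2$, and likewise for $Y_2$. By Cauchy–Schwarz, $EY_1^2Y_2^2\le3EY_1^2\,EY_2^2$.

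Apply this conditionally on $\mathcal S$. For any index $k$ and nonempty set $N$ of indices,
$$E\big[\theta_k^2\|\theta_N\|^2\big]\le3A^4\sigma^4\sum_{Q,Q'}P(Q,Q'\in\mathcal S)\,\langle u_Q,e_k\rangle^2\,v_{Q'},$$
where $v_{Q'}=\sum_{p\in N}\langle u_{Q'},e_p\rangle^2$.

Bessel's inequality for the $e_p$ gives $v_{Q'}\le1$. Bessel's inequality for the $u_{Q'}$ gives $\sum_{Q'}v_{Q'}\le|N|$. Moreover,
$$E\theta_k^2=A^2\sigma^2\sum_QP(Q\in\mathcal S)\langle u_Q,e_k\rangle^2\le A^2\sigma^2.$$
So (17) yields
$$E\big[\theta_k^2\|\theta_N\|^2\big]\le C_0A^2\sigma^2|N|^\kappa\,E\theta_k^2, \tag{19}$$
with $C_0$ depending only on $d$ and $\kappa$.

**Step 5: conclusion.** Decrease $a_0$ so that $8C_0A^2\le\eta w$. By (19),
$$E\big[\theta_k^2\,1\{\|\theta_N\|^2>\eta w\sigma^2|N|^\kappa\}\big]\le\tfrac18E\theta_k^2.$$
Let $G$ be the set of indices outside $X$ that satisfy (8). Use the last bound with $N=\{k\}$ and with $N=N_k$, and sum over $k$. This gives
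$$E\|\theta_G\|^2\ge\tfrac34\|\theta\|^2-|X|A^2\sigma^2\ge\tfrac12\|\theta\|^2$$
for large $n$, because $|X|=o(|\mathcal S|)$. By (18), some realization satisfies (7). This proves (i).

For (ii), take $w=1$, fix $\mathcal S$, and use the random signs as a prior. The statistics $\langle y,u_Q\rangle$, $Q\in\mathcal S$, are sufficient and independent, with laws $N(A\sigma\xi_Q,\sigma^2)$. Since $A\asymp1$, each coordinate has Bayes risk at least $c\sigma^2$. The minimax risk is therefore at least $c|\mathcal S|\sigma^2\asymp n^{-s}$.

Finally, for the version with $(1,r)$, take $g$ infinitely differentiable, replace $\alpha_1$ by $\alpha$, and set $m=0$ and $\kappa=1$. All cubes are then retained. By Taylor's formula, a cube $K$ of level $i$ has
$$\operatorname{osc}(K)\le Ca_02^{-j\alpha}\min(1,2^{(j-i)D})\le Ca_02^{-i\alpha}.$$
So $f\in\mathcal H$ for small $a_0$, with no exceptional cubes. The rest of the argument is unchanged. ∎
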